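# THE ORDER OF CONVERGENCE OF PRIMAL OVERLAPPING DOMAIN DECOMPOSITION METHODS FOR TOTAL VARIATION DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating and parallel overlapping domain decomposition methods of Langer and Gaspoz for total variation denoising are studied in the infinite dimensional setting. Their convergence theorems assume that the data of the subdomain problems remain bounded, and give no rate. We drop this assumption and show that the worst-case order of convergence in $L^2$ is exactly $1/2$. The results hold on every bounded connected Lipschitz domain in the plane and for every nonconstant Lipschitz partition of unity, with zero initial values and exact subdomain solvers. For any square integrable image and any number of subdomains, the error of the alternating method after $n$ sweeps is $O(n^{-1/2})$, up to a power of $\log n$ that depends only on how many subdomains meet at a point. Conversely, for each such partition and each method there is a continuous image for which the error is at least $n^{-1/2}$, up to logarithmic factors, for all $n$. For the parallel method, and for the alternating method when at most two subdomains meet at a point, the upper bound and a matching worst-case lower bound hold without logarithms.

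**Key words.** domain decomposition, total variation minimization, convergence rate, lower bound, Dykstra's algorithm, locally weighted total variation

**AMS subject classifications.** 68U10, 94A08, 49M27, 65K10, 65N55

**1. Introduction.** Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain, $g\in L^2(\Omega)$ a noisy image, and $\alpha>0$. The model of Rudin, Osher, and Fatemi [22] takes as restored image the minimizer $u^*$ of

$$
J(u):=\frac12\|u-g\|_{L^2(\Omega)}^2+\alpha\int_\Omega|Du|,\qquad u\in L^2(\Omega).\tag{1.1}
$$

One has $u^*=g+\operatorname{div}\mathbf p^*$ for every solution $\mathbf p^*$ of the predual problem

$$
\min\Big\{\tfrac12\|g+\operatorname{div}\mathbf p\|_{L^2(\Omega)}^2:\ \mathbf p\in H_0(\operatorname{div},\Omega),\ |\mathbf p|\le\alpha\text{ a.e.}\Big\},\tag{1.2}
$$

where $|\cdot|$ is the Euclidean norm; see [11, 15].

For large images it is attractive to replace (1.1) by problems on subdomains. Early methods, such as that of [8], split the function $u$ itself, and such splittings may miss the minimizer [16]. Later work therefore starts from (1.2). Nonoverlapping methods for the discretized problem are given in [12] and, in primal form, in [16]. For an overlapping method in function space, Chang, Tai, Wang, and Yang [6] prove an error bound of order $n^{-1/2}$; see [10, 18] for extensions and related methods.

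Langer and Gaspoz [15] obtain overlapping methods for (1.1) itself. Given a partition of unity $(\theta_i)_{i=1}^M$, they compute in the $n$-th iteration the minimizers $u_i^n$ of

$$
\frac12\|u-f_i^n\|_{L^2(\Omega)}^2+\alpha\int_\Omega\theta_i|Du|,\qquad i=1,\dots,M,\tag{1.3}
$$

where $f_i^n$ collects the corrections made on the other subdomains. Their main result [15, Theorems 2.8 and 2.12, Section 2.5] is that the iterates $u^n$ converge to $u^*$ in $L^2(\Omega)$, provided that the sequences $(f_i^n)_n$ are bounded in $L^2(\Omega)$. They verify this hypothesis in finite dimensions. In infinite dimensions they derive it from a decay like $n^{-\gamma}$, $\gamma>1$, of the differences of the subdomain solutions, which they observe numerically. The rate of [6] does not carry over. The method of [6] splits the global field anew in each sweep, which keeps the local fields bounded in $H_0(\operatorname{div},\Omega)$, whereas the methods of [15] never do so.

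The methods of [15] are instances of Dykstra's splitting, that is, of block minimization in the dual; see [14] for this correspondence. Convergence without a rate belongs to that general theory [1, 4, 7, 9, 17]. For two blocks and for the parallel method, a rate $O(1/n)$ for the dual energy follows from [2, 5]. This includes decompositions that reduce to two blocks by colouring. For three or more blocks in cyclic order, the bounds of [3, 13, 17] involve the size of a level set or a bound on the dual iterates. Here the level sets are unbounded, and a bound on the dual iterates is precisely the hypothesis of [15]. Park [19] has recently characterized the contraction factor of successive methods and given abstract sufficient conditions for a sublinear rate. We know of no earlier rate in function space for the alternating method of [15] on a general decomposition, and of no lower bound for either method.

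In this paper we supply both. Let the partition be Lipschitz and nonconstant, let the methods start from zero, and let $m$ be the largest number of functions $\theta_i$ that are positive at one point. Our results are the following.

(i) For every $g\in L^2(\Omega)$ and every $M$, the alternating method satisfies

$$
\|u^n-u^*\|_{L^2(\Omega)}^2\le C\Big(\|g\|_{L^2(\Omega)}^2+\alpha^2\sum_{i=1}^M\|\nabla\theta_i\|_{L^2(\Omega)}^2\Big)\frac{(1+\log n)^{2^{m-1}-1}}{n},
$$

with $C$ depending only on $m$. The data $f_i^n$ grow at most like a power of $\log n$. If $m=2$, the logarithm disappears and the hypothesis of [15] always holds (Theorem 2.4).

(ii) For both methods, the glued iterates $\sum_i\theta_iu_i^n$ converge strictly in $BV(\Omega)$. Suitable averages of them have energy error $O(1/n)$, up to the same logarithmic factor in the alternating case (Corollary 2.7).

(iii) For every such partition and each method, there is a continuous image with $\log\|u^n-u^*\|_{L^2(\Omega)}/\log n\to-1/2$. For this image the decay $n^{-\gamma}$ fails for every $\gamma>1$ (Theorem 3.3 and Corollary 3.4).

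The main new ingredient of (i) is that all functionals in (1.3) are weighted copies of one functional. After division by the weights, the corrections are subgradients of a common total variation, up to bounded remainders. Summed along the iteration, the subgradient inequalities then telescope. This is the classical cyclic monotonicity of subdifferentials [21], used much as in Popov's stability criterion [20]. An induction over the number of active weights deals with the places where some weights degenerate. For (iii) we construct images whose level lines carry small, fast oscillations, which pass only slowly from one subdomain to another.

Section 2 recalls the algorithms and proves the upper bounds. Section 3 contains the lower bounds, and Section 4 states what remains open.

**2. Convergence rates of the overlapping algorithms.** We treat any number of subdomains from the outset.

**2.1. Basic terminology.** The norm and inner product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$, and $1_A$ is the characteristic function of a set $A$. Pointwise statements about $L^2$-functions hold almost everywhere.

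A *weight* is a nonnegative function in $H^1(\Omega)\cap C(\overline\Omega)$ with bounded gradient. The gradient of a weight vanishes on its zero set. Multiplication by a weight maps $H_0(\operatorname{div},\Omega)$ into itself, with the usual product rule.

Throughout, $\theta_1,\dots,\theta_M$ are weights with $\sum_i\theta_i=1$, not all constant. These are the partitions of unity of [15], with the constant ones excluded; the $i$-th subdomain contains the support of $\theta_i$. We put

$$
m:=\max_{x\in\Omega}\#\{i:\theta_i(x)>0\},\qquad G:=\alpha\Big(\sum_i|\nabla\theta_i|^2\Big)^{1/2},\qquad R:=\|g\|+\|G\|.
$$

Since $\Omega$ is connected, $m\ge2$. For $n\ge1$ let

$$
\Lambda_n:=\begin{cases}(1+\log n)^{2^{m-1}-1}&\text{for the alternating algorithm with }m\ge3,\\ 1&\text{for the alternating algorithm with }m=2\text{ and for the parallel algorithm.}\end{cases}
$$

In this section $C$ denotes constants that depend only on $m$ for the alternating algorithm, and only on $M$ for the parallel one.

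**2.2. Preliminaries.** For a weight $\lambda$ define

$$
\mathcal C(\lambda):=\{-\operatorname{div}\mathbf p:\ \mathbf p\in H_0(\operatorname{div},\Omega),\ |\mathbf p|\le\alpha\lambda\},\qquad V_\lambda(u):=\sup_{w\in\mathcal C(\lambda)}(w,u).
$$

The set $\mathcal C(\lambda)$ is closed and convex in $L^2(\Omega)$ and contains $0$. By [15, Lemma 2.2], $V_\lambda(u)=\alpha\int_\Omega\lambda|Du|$ for all $u\in L^2(\Omega)$. Consequently (cf. [15, Theorem 2.5]), $u$ minimizes $\frac12\|u-f\|^2+V_\lambda(u)$ if and only if $w=f-u$ is the projection of $f$ onto $\mathcal C(\lambda)$, that is,

$$
w\in\mathcal C(\lambda)\qquad\text{and}\qquad(w,u)=V_\lambda(u).\tag{2.1}
$$

Fix a solution $\mathbf p^*$ of (1.2) and set

$$
w^*:=g-u^*,\qquad w_i^*:=-\operatorname{div}(\theta_i\mathbf p^*)=\theta_iw^*-\nabla\theta_i\cdot\mathbf p^*\in\mathcal C(\theta_i).
$$

Since $w^*$ is the projection of $g$ onto $\mathcal C(1)$, we have $\|w^*\|\le\|g\|$. Hence

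$$
\sum_iw_i^*=w^*,\qquad\sum_i\|w_i^*\|^2\le R^2.\tag{2.2}
$$

If $g-u\in\mathcal C(1)$, then $(u-u^*,u^*)\ge0$ by (2.1). The predual energy error $e(u):=\frac12\|u\|^2-\frac12\|u^*\|^2$ therefore satisfies

$$
\tfrac12\|u-u^*\|^2\le e(u),\qquad(u-u^*,u)=e(u)+\tfrac12\|u-u^*\|^2.\tag{2.3}
$$

For the iterates of either algorithm, with $u^0:=g$, we write

$$
e_n:=e(u^n),\qquad a_i^n:=V_{\theta_i}(u_i^n)-(w_i^*,u_i^n)\ge0,\qquad a_n:=\sum_ia_i^n.
$$

Note that $e_0\le R^2/2$.

The next lemma passes from one weight to a smaller one. The remainder does not depend on the size of $w$, and no lower bound on the weights is needed.

LEMMA 2.1. *Let $\lambda\le\theta$ be weights and $w\in\mathcal C(\theta)$. Put $\kappa=\lambda/\theta$ on $\{\theta>0\}$ and $\kappa=0$ elsewhere. Then $w=0$ on $\{\theta=0\}$, and there is a function $r$ with*

$$
|r|\le\alpha\big(|\nabla\lambda|+|\nabla\theta|\big)1_{\{\lambda>0\}},\qquad z:=\kappa w+r\in\mathcal C(\lambda).
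$$

*Moreover, $(w,u)=V_\theta(u)$ implies $(z,u)=V_\lambda(u)$.*

*Proof.* Write $w=-\operatorname{div}\mathbf p$ with $|\mathbf p|\le\alpha\theta$. For $\epsilon>0$ the function $\kappa_\epsilon=\lambda/(\theta+\epsilon)$ is a weight, and $-\operatorname{div}(\kappa_\epsilon\mathbf p)=\kappa_\epsilon w+r_\epsilon$ with $r_\epsilon=-\nabla\kappa_\epsilon\cdot\mathbf p$. The function $r_\epsilon$ vanishes on $\{\lambda=0\}$, and

$$
|r_\epsilon|\le\alpha\theta\Big(\frac{|\nabla\lambda|}{\theta+\epsilon}+\frac{\lambda|\nabla\theta|}{(\theta+\epsilon)^2}\Big)\le\alpha\big(|\nabla\lambda|+|\nabla\theta|\big).
$$

As $\epsilon\to0$, $\kappa_\epsilon\to\kappa$ pointwise and boundedly, and a subsequence of $r_\epsilon$ converges weakly in $L^2(\Omega)$ to some $r$ with the stated bound. Thus $\kappa\mathbf p\in H_0(\operatorname{div},\Omega)$ and $z=-\operatorname{div}(\kappa\mathbf p)\in\mathcal C(\lambda)$. For the choice $\lambda=\theta$ we have $\kappa\mathbf p=\mathbf p$, so $w=\kappa w+r$ vanishes on $\{\theta=0\}$.

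Finally, $|(1-\kappa)\mathbf p|\le\alpha(\theta-\lambda)$, so $w-z+z'\in\mathcal C(\theta)$ for each $z'\in\mathcal C(\lambda)$. If $(w,u)=V_\theta(u)$, this gives $(z',u)\le(z,u)$. □

**2.3. Alternating algorithm.** Algorithm 2.1 is [15, Algorithm 2.4] with zero initial values.

---

**Algorithm 2.1** Alternating version

**Initialize:** $u_i^0=f_i^0=0$ for $i=1,\dots,M$
**for** $n=1,2,\dots$ **do**
&emsp;**for** $i=1,\dots,M$ **do**
&emsp;&emsp;$f_i^n=g+\sum_{j<i}(u_j^n-f_j^n)+\sum_{j>i}(u_j^{n-1}-f_j^{n-1})$
&emsp;&emsp;$u_i^n=$ the minimizer of (1.3)
&emsp;**end for**
&emsp;$u^n=u_M^n$
**end for**

---

Put $w_i^n:=f_i^n-u_i^n\in\mathcal C(\theta_i)$ and $u_0^n:=u^{n-1}$. For $n\ge1$,

$$
u_i^n=g-\sum_{j\le i}w_j^n-\sum_{j>i}w_j^{n-1},\qquad\delta_i^n:=w_i^n-w_i^{n-1}=u_{i-1}^n-u_i^n.\tag{2.4}
$$

In particular $g-u_i^n\in\mathcal C(1)$, so (2.3) applies to all iterates. We set $\Delta^n:=(\sum_i|\delta_i^n|^2)^{1/2}$ and $d_n:=\|\Delta^n\|$. By Lemma 2.1, the functions $w_i^n$, $\delta_i^n$, and $w_i^*$ vanish where $\theta_i=0$. So at each point at most $m$ indices contribute to any sum of them.

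The monotonicity in the following lemma is that of [15, Lemma 2.7].

LEMMA 2.2. *For $n,N\ge1$ we have $\|u_i^n\|\le\|u_{i-1}^n\|$, $\ d_n^2\le2(e_{n-1}-e_n)$, and*

$$
\Big(\sum_{n=1}^Nd_n\Big)^2\le2(1+\log N)\sum_{n=0}^{N-1}e_n.\tag{2.5}
$$

*Proof.* By (2.1), $(\delta_i^n,u_i^n)\ge0$. Hence $\|u_{i-1}^n\|^2-\|u_i^n\|^2\ge\|\delta_i^n\|^2$, which gives the first two claims. Further,

$$
\sum_{n=1}^Nnd_n^2\le2\sum_{n=1}^Nn(e_{n-1}-e_n)\le2\sum_{n=0}^{N-1}e_n,
$$

and (2.5) follows from the Cauchy–Schwarz inequality. □

The triangle inequality bounds $\|w_i^N\|$ by the length $\sum_{n\le N}d_n$. Our key estimate improves this to a power of the length smaller than one. For $k\ge1$ let $A_{j,k}$ be the set of points $x$ at which $\theta_j(x)>0$ and at least $k$ indices $i$ satisfy $\theta_i(x)\ge\theta_j(x)/2$. For fixed $N\ge1$ define

$$
W_k^n:=\Big(\sum_j1_{A_{j,k}}|w_j^n|^2\Big)^{1/2},\qquad X_k:=R+\max_{0\le n\le N}\|W_k^n\|,\qquad L:=R+\sum_{n=1}^Nd_n.
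$$

LEMMA 2.3. *For $1\le k\le m$ we have $X_k^2\le CX_{k+1}L$. Consequently,*

$$
X_k\le CR^{\sigma_k}L^{1-\sigma_k},\qquad\sigma_k:=2^{k-m-1}.\tag{2.6}
$$

*Proof.* The sets $A_{j,m+1}$ are empty, so $X_{m+1}=R$, and (2.6) follows from the first claim by downward induction. We prove the first claim in three steps.

*Step 1: A telescoping sum.* Fix $S\subset\{1,\dots,M\}$ with at least $k$ elements. With $\max\emptyset=0$, put

$$
\lambda_S:=\Big(\min_{i\in S}\theta_i-\frac12\max_{j\notin S}\theta_j\Big)^+,\qquad U_S:=\{\lambda_S>0\}.
$$

We may suppose that $U_S\ne\emptyset$, so that $S$ has at most $m$ elements. The function $\lambda_S$ is a weight with $\alpha|\nabla\lambda_S|\le\frac32G$, and $\lambda_S\le\theta_i$ for $i\in S$. For $i\in S$ and $n\ge1$, Lemma 2.1 and (2.1) provide

$$
z_i^n=\kappa_{i,S}w_i^n+r_i^n\in\mathcal C(\lambda_S),\qquad(z_i^n,u_i^n)=V_{\lambda_S}(u_i^n),\qquad|r_i^n|\le3G\,1_{U_S}.
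$$

Here $\kappa_{i,S}=\lambda_S/\theta_i\le1$ on $U_S$, and $\kappa_{i,S}=0$ elsewhere.

List the functions $u_i^n$ with $i\in S$ and $1\le n\le N$ in the order in which they are computed, and let $\hat u_i^n$ be the predecessor of $u_i^n$ in this list. The first entry is $u_{i_*}^1$ with $i_*=\min S$, and we put $\hat u_{i_*}^1:=g$. Every other entry satisfies

$$
(z_i^n,\hat u_i^n-u_i^n)\le V_{\lambda_S}(\hat u_i^n)-V_{\lambda_S}(u_i^n),
$$

where both values on the right are finite. For the first entry the left side equals $(z_{i_*}^1,g)-V_{\lambda_S}(u_{i_*}^1)$. Summing and using $V_{\lambda_S}\ge0$, we get

$$
\sum_{n=1}^N\sum_{i\in S}(z_i^n,\hat u_i^n-u_i^n)\le(z_{i_*}^1,g).\tag{2.7}
$$

*Step 2: The skipped corrections.* If $i\in S\setminus\{i_*\}$ and $i^-$ is the preceding element of $S$, let $b_i^n:=\sum_{i^-<j<i}w_j^n$. With $w_j^{-1}:=0$, let also

$$
b_{i_*}^n:=\sum_{j<i_*}w_j^n+\sum_{j>\max S}w_j^{n-1}.
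$$

By (2.4), $\hat u_i^n-u_i^n=\delta_i^n+b_i^n-b_i^{n-1}$. Since $w_i^n=\sum_{l\le n}\delta_i^l$, we have pointwise

$$
\sum_{n=1}^Nw_i^n(\hat u_i^n-u_i^n)\ge\frac12|w_i^N|^2+\sum_{n=1}^N\delta_i^n(b_i^N-b_i^{n-1}).\tag{2.8}
$$

Only indices $j\notin S$ enter $b_i^n$. If $x\in U_S$, $j\notin S$, and $\theta_j(x)>0$, then $\theta_l(x)\ge\theta_j(x)/2$ for all $l\in S\cup\{j\}$, and so $x\in A_{j,k+1}$. Write $W^n:=W_{k+1}^n$ and $W^{-1}=\Delta^0:=0$. On $U_S$ we thus have

$$
|b_i^n|\le\sqrt m\,(W^n+W^{n-1}),\qquad|\hat u_i^n-u_i^n|\le\sqrt m\,(\Delta^n+\Delta^{n-1}),\qquad|z_{i_*}^1|\le\Delta^1+3G.
$$

We multiply (2.8) by $\kappa_{i,S}$, integrate, and use (2.7). This yields

$$
\sum_{i\in S}\int_\Omega\kappa_{i,S}|w_i^N|^2\,dx\le C\int_{U_S}\Phi\,dx,\tag{2.9}
$$

where

$$
\Phi:=|g|(\Delta^1+G)+\sum_{n=1}^N\Delta^n\big(G+W^N+W^{N-1}+W^{n-1}+W^{n-2}\big).
$$

The function $\Phi$ does not depend on $S$, and $\int_\Omega\Phi\,dx\le CX_{k+1}L$ by the Cauchy–Schwarz inequality.

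*Step 3: Summation over $S$.* Each point lies in at most $2^m$ of the sets $U_S$. Given $x\in A_{j,k}$, the set $S=\{i:\theta_i(x)\ge\theta_j(x)/2\}$ contains $j$, has at least $k$ elements, and satisfies $\lambda_S(x)\ge\theta_j(x)/4$. Hence $\kappa_{j,S}(x)\ge1/4$. Summing (2.9) over all $S$ with at least $k$ elements gives

$$
\|W_k^N\|^2\le CX_{k+1}L.
$$

The right side is nondecreasing in $N$, so it also bounds $\|W_k^n\|^2$ for $n\le N$. Since $R^2\le X_{k+1}L$, the claim follows. □

We can now prove the main upper bound.

THEOREM 2.4. *For every $g\in L^2(\Omega)$ and $N\ge1$, Algorithm 2.1 satisfies*

$$
\sum_{n=1}^N(e_n+a_n)+\sum_{i=1}^M\|w_i^N\|^2\le CR^2\Lambda_N.\tag{2.10}
$$

*In particular, for all $n\ge1$ and all $i$,*

$$
\|u^n-u^*\|^2\le2e_n\le\frac{CR^2\Lambda_n}{n},\qquad\|f_i^n\|^2\le CR^2\Lambda_n.\tag{2.11}
$$

*If $m=2$, then $\|u^n-u^*\|\le R/\sqrt n$, and $\|u^n-u^*\|=o(n^{-1/2})$ for each fixed $g$.*

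*Proof.* Put $y_i^n:=w_i^n-w_i^*$ and $s^n:=\sum_iy_i^n=u^*-u^n$. By (2.1), $a_i^n=(y_i^n,u_i^n)$. By (2.4), $u_i^n=u^n+\sum_{j>i}\delta_j^n$. Together with (2.3) this gives

$$
a_n+e_n+\frac12\|s^n\|^2=\sum_{i<j}(y_i^n,\delta_j^n).\tag{2.12}
$$

We estimate the integrand on the right pointwise. For $x\in\Omega$ let $\mu(x)<\nu(x)$ be the indices of the two largest values $\theta_i(x)$, ties being decided by the index. Any other index $j$ with $\theta_j(x)>0$ satisfies $x\in A_{j,3}$. Hence, by (2.2),

$$
Y^n:=\Big(\sum_{j\ne\mu,\nu}|y_j^n|^2\Big)^{1/2}\quad\text{satisfies}\quad\|Y^n\|\le X_3\quad\text{for }0\le n\le N.
$$

If $m=2$, then $Y^n=0$.

At each point at most $m^2$ pairs $i<j$ contribute to (2.12). We distinguish three cases. If $i\notin\{\mu,\nu\}$, then $|y_i^n\delta_j^n|\le Y^n\Delta^n$. If $j\notin\{\mu,\nu\}$, summation by parts gives

$$
\sum_{n=1}^Ny_i^n\delta_j^n=y_i^0(y_j^N-y_j^0)+\sum_{n=1}^N\delta_i^n(y_j^N-y_j^{n-1})\le|w_i^*|(Y^N+Y^0)+\sum_{n=1}^N\Delta^n(Y^N+Y^{n-1}).
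$$

For the remaining pair $(\mu,\nu)$ we insert $y_\mu^n=s^n-y_\nu^n-\sum_{j\ne\mu,\nu}y_j^n$. Since

$$
s^n\delta_\nu^n\le\tfrac12|s^n|^2+\tfrac12|\delta_\nu^n|^2,\qquad2y_\nu^n\delta_\nu^n=|y_\nu^n|^2-|y_\nu^{n-1}|^2+|\delta_\nu^n|^2,
$$

we find

$$
y_\mu^n\delta_\nu^n\le\tfrac12|s^n|^2+\tfrac12|y_\nu^{n-1}|^2-\tfrac12|y_\nu^n|^2+\sqrt m\,Y^n\Delta^n.
$$

Now sum (2.12) over $n$. The terms $\frac12\|s^n\|^2$ cancel, and we obtain

$$
\sum_{n=1}^N(e_n+a_n)+\frac12\|y_\nu^N\|^2\le\frac12R^2+CL\max_{0\le n\le N}\|Y^n\|.\tag{2.13}
$$

Moreover, $\|s^N\|^2\le2e_0\le R^2$, so $\|y_\mu^N\|\le R+\|y_\nu^N\|+\sqrt m\,\|Y^N\|$. If $m=2$, this proves (2.10) together with $\sum_{n\ge1}e_n\le R^2/2$. Since $e_n$ is nonincreasing, we get $2ne_n\le R^2$ and $ne_n\to0$.

Let $m\ge3$, put $\sigma:=\sigma_3=2^{2-m}$, and denote the left side of (2.10) by $\Sigma$. By (2.6) we have $X_3\le CR^\sigma L^{1-\sigma}\le CL$. The estimates just made therefore give

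$$
\Sigma\le C(R^2+X_3L+X_3^2)\le CR^\sigma L^{2-\sigma}.
$$

On the other hand, (2.5) shows that

$$
L^2\le C(1+\log N)(R^2+\Sigma)\le C(1+\log N)R^\sigma L^{2-\sigma}.
$$

Thus $L\le CR(1+\log N)^{1/\sigma}$ and $\Sigma\le CR^2(1+\log N)^{2/\sigma-1}$. As $2/\sigma=2^{m-1}$, this is (2.10).

Finally, (2.11) follows from (2.3), the monotonicity of $e_n$, and $f_i^n=w_i^n+u_i^n$ with $\|u_i^n\|\le\|g\|$. □

*Remark* 2.5. The subdomain iterates converge at the same rate, because $\|u_i^n-u^*\|^2\le2e_{n-1}$ by (2.3) and Lemma 2.2. The stripe decompositions used in the experiments of [15] have $m=2$. The usual decompositions into overlapping rectangles have $m=4$, and the error is then $O(n^{-1/2}\log^{7/2}n)$.

**2.4. Parallel algorithm.** Algorithm 2.2 is [15, Algorithm 2.5]. It is a relaxed projected gradient method, and its rate follows from standard arguments; cf. [2, 5]. We include a proof because the bound on $\sum_na_n$ is needed later.

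---

**Algorithm 2.2** Parallel version

**Initialize:** $v_i^0=0$ for $i=1,\dots,M$
**for** $n=1,2,\dots$ **do**
&emsp;$f_i^n=g+\sum_{j\ne i}v_j^{n-1}$, $\ i=1,\dots,M$
&emsp;$u_i^n=$ the minimizer of (1.3), $\ i=1,\dots,M$
&emsp;$v_i^n=\big((M-1)v_i^{n-1}+u_i^n-f_i^n\big)/M$, $\ i=1,\dots,M$
&emsp;$u^n=g+\sum_iv_i^n$
**end for**

---

For this algorithm we put $w_i^n:=-v_i^n$, which lies in $\mathcal C(\theta_i)$ by convexity, and

$$
\delta_i^n:=M(w_i^n-w_i^{n-1})=u^{n-1}-u_i^n.\tag{2.14}
$$

The quantities $\Delta^n$, $d_n$, and $y_i^n$ are defined from these as before.

PROPOSITION 2.6. *Algorithm 2.2 satisfies $\|u_i^n\|\le\|u^{n-1}\|$ and $d_n^2\le2M(e_{n-1}-e_n)$. The estimates (2.10) and (2.11) hold with $\Lambda_n=1$.*

*Proof.* We have $f_i^n-u_i^n=w_i^{n-1}+\delta_i^n$, so (2.1) gives $(\delta_i^n,u_i^n)\ge0$. Hence $\|u_i^n\|^2+\|\delta_i^n\|^2\le\|u^{n-1}\|^2$. Since $u^n=\frac1M\sum_iu_i^n$, the first two claims follow by convexity.

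Next, $a_i^n=(y_i^{n-1}+\delta_i^n,u^{n-1}-\delta_i^n)$. Summing over $i$ and using (2.3), we get

$$
a_n+e_{n-1}\le M(u^{n-1}-u^n,u^{n-1})-\sum_i(y_i^{n-1},\delta_i^n)-d_n^2.
$$

Since $\|u^{n-1}-u^n\|^2\le d_n^2/M$, the first term on the right is at most $M(e_{n-1}-e_n)+\frac12d_n^2$. The second term equals

$$
\frac M2\sum_i\big(\|y_i^{n-1}\|^2-\|y_i^n\|^2\big)+\frac{d_n^2}{2M}.
$$

Summation over $n$ gives

$$
\sum_{n=1}^N(a_n+e_{n-1})+\frac M2\sum_i\|y_i^N\|^2\le MR^2.
$$

This implies (2.10). It also implies (2.11), because $e_n$ is nonincreasing and $f_i^n=u^{n-1}+w_i^{n-1}$. □

**2.5. Convergence of the energy.** The subdomain problems control only a weighted total variation of $u_i^n$. To control $J$, we glue the subdomain solutions:

$$
\bar u^n:=\sum_i\theta_iu_i^n,\qquad\tilde u^N:=\frac1N\sum_{n=N+1}^{2N}\bar u^n.
$$

COROLLARY 2.7. *For both algorithms and every $g\in L^2(\Omega)$, the functions $\bar u^n$ belong to $BV(\Omega)$, converge to $u^*$ in $L^2(\Omega)$, and satisfy $\int_\Omega|D\bar u^n|\to\int_\Omega|Du^*|$. Moreover,*

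$$
J(\tilde u^N)-J(u^*)\le\frac{CR^2\Lambda_N}{N}.
$$

*Proof.* By (2.4) or (2.14), $|u_i^n-u^{n-1}|\le\sqrt m\,\Delta^n$. Hence $\|\bar u^n-u^{n-1}\|\le\sqrt m\,d_n$, and so $\bar u^n\to u^*$. Since $\sum_i\nabla\theta_i=0$, we also have $\alpha|\sum_iu_i^n\nabla\theta_i|\le mG\Delta^n$.

For $w=-\operatorname{div}\mathbf p$ with $\mathbf p\in H_0(\operatorname{div},\Omega)$ and $|\mathbf p|\le\alpha$, the product rule gives

$$
(w-w^*,\bar u^n)=\sum_i\big(-\operatorname{div}(\theta_i\mathbf p)-w_i^*,u_i^n\big)+\int_\Omega(\mathbf p-\mathbf p^*)\cdot\sum_iu_i^n\nabla\theta_i\,dx\le a_n+2mRd_n.
$$

We take the supremum over $w$ and use $d_n\le CR$ to obtain

$$
J(\bar u^n)-J(u^*)=\tfrac12\|\bar u^n-u^*\|^2+V_1(\bar u^n)-(w^*,\bar u^n)\le2e_{n-1}+a_n+CRd_n.\tag{2.15}
$$

For Algorithm 2.2, $a_n\to0$ by (2.10). For Algorithm 2.1, (2.12) and (2.10) give $a_n\le CR\Lambda_n^{1/2}d_n\le CR(\Lambda_ne_{n-1})^{1/2}$, which tends to zero by (2.11). Thus $J(\bar u^n)\to J(u^*)$, and the total variations converge.

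Finally, $\sum_{n=N+1}^{2N}d_n\le C(Ne_N)^{1/2}\le CR\Lambda_N^{1/2}$. We average (2.15) over $N<n\le2N$ and use (2.10), the bound $\Lambda_{2N}\le C\Lambda_N$, and the convexity of $J$. □

**3. Lower bounds.** We show that the order $1/2$ cannot be improved for any partition of unity. Multiplying $g$ and $\alpha$ by the same positive number multiplies all iterates by that number, so we take $\alpha=1$ in the proofs. In this section positive constants may depend on $\Omega$, $\alpha$, the partition, and the algorithm. They do not depend on $N$ or on the parameters $h$ and $k$ introduced below.

**3.1. A family of images.** We first select indices $i\ne j$, a small disc $B=B(x_0,6r_0)$ with closure in $\Omega$, a function $\vartheta$, and a sequence $(\omega^n)_n$.

For Algorithm 2.1, choose $x_0$ at which $m$ of the $\theta_l$ are positive. On a small disc $B$ these stay bounded away from zero, and all the others vanish. Let $i<j$ be the two smallest of the $m$ indices, and put $\vartheta:=\theta_j$ and $\omega^n:=w_j^n$.

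For Algorithm 2.2, choose $x_0$, $i$, $j$ with $0<\theta_i(x_0)<\theta_j(x_0)$. This is possible, since otherwise each $\theta_l$ would take only the values $0,1,\frac12,\dots,\frac1M$ and would be constant. Put $\vartheta:=\theta_j-\theta_i$ and $\omega^n:=w_j^n-w_i^n$.

In both cases, for small $r_0$ and some $c_0>0$, we have $\omega^0=0$ and

$$
\theta_i,\ \theta_j,\ \vartheta\ge c_0,\qquad\omega^n-\omega^{n-1}=c_*(u_i^n-u_j^n)\qquad\text{on }B.\tag{3.1}
$$

Here $c_*=1$ for Algorithm 2.1 by (2.4), because $\delta_l^n=0$ on $B$ for $i<l<j$. For Algorithm 2.2, $c_*=1/M$ by (2.14).

Let $(r,\varphi)$ be polar coordinates about $x_0$, with unit vectors $\mathbf e_r$ and $\mathbf e_\varphi$. A *profile* is a $2\pi$-periodic $C^2$-function $h$ with $|h|,|h'|,|h''|\le r_0$. Fix smooth functions $\zeta,\eta:\mathbb R\to[0,1]$ such that $\zeta$ is supported in $(2r_0,5r_0)$ and equals $1$ on $[3r_0,4r_0]$, while $\eta\not\equiv0$ is supported in $(3r_0,4r_0)$. For a profile $h$ define

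$$
\varrho:=r-h(\varphi),\qquad\mathbf p^*:=\zeta(\varrho)\frac{\nabla\varrho}{|\nabla\varrho|},\qquad g:=-\operatorname{div}\mathbf p^*.\tag{3.2}
$$

We have $\nabla\varrho=\mathbf e_r-(h'/r)\mathbf e_\varphi$, so $|\nabla\varrho|\ge1$. The field $\mathbf p^*$ is of class $C^1$ and is supported in $\{r_0<r<6r_0\}$. Hence $g$ is continuous with compact support, $|g|\le C$, and $R\le C$. Since $\mathbf p^*$ attains the value $0$ in (1.2), it is a solution, and $u^*=0$. We use this $\mathbf p^*$ in the definitions of Section 2.2.

For integers $k\ge1$ put

$$
\psi_k:=\frac{\eta(\varrho)\cos k\varphi}{r},\qquad\omega^*:=-\operatorname{div}(\vartheta\mathbf p^*),\qquad F_k(h):=(\omega^*,\psi_k).
$$

**3.2. Transfer of oscillations.** A small error forces $\omega^N$ to contain the same oscillations as $\omega^*$. However, the iteration needs about $k^4$ steps to build up an oscillation of frequency $k$. The next lemma makes both statements precise.

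LEMMA 3.1. *There is a constant $C_1$ such that, for all profiles $h$ and all $k,N\ge1$,*

$$
|(\omega^*-\omega^N,\psi_k)|\le C_1k\|u^N\|^{1/2},\tag{3.3}
$$

$$
|(\omega^N,\psi_k)|\le C_1\Lambda_NN^{1/4}k^{-1}.\tag{3.4}
$$

*Proof.* Let $U:=\{3r_0<\varrho<4r_0\}$ and $\phi:=\min\{\max\{\varrho,3r_0\},4r_0\}$. Then $\phi$ is Lipschitz, $|\mathbf p^*|=1$ on $U$, and $\nabla\phi=1_U|\nabla\varrho|\,\mathbf p^*$.

Write $w_l^N=-\operatorname{div}\mathbf p_l$ with $|\mathbf p_l|\le\theta_l$, so that $u^N=-\operatorname{div}\sum_l(\theta_l\mathbf p^*-\mathbf p_l)$. On $U$,

$$
|\theta_l\mathbf p^*-\mathbf p_l|^2\le2\theta_l(\theta_l-\mathbf p_l\cdot\mathbf p^*)\le2(\theta_l-\mathbf p_l\cdot\mathbf p^*).
$$

Therefore

$$
\sum_l\int_U|\theta_l\mathbf p^*-\mathbf p_l|^2\,dx\le2\sum_l\int_\Omega(\theta_l\mathbf p^*-\mathbf p_l)\cdot\nabla\phi\,dx=2(u^N,\phi)\le C\|u^N\|.
$$

Since $\psi_k$ is supported in $U$ and $|\nabla\psi_k|\le Ck$, an integration by parts gives (3.3).

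For (3.4), consider the field

$$
\mathbf t_k:=k^{-1}\eta(\varrho)\sin(k\varphi)\,\nabla^\perp\varrho,\qquad\nabla^\perp\varrho=\mathbf e_\varphi+(h'/r)\mathbf e_r.
$$

It has compact support in $B$, is orthogonal to $\mathbf p^*$, and satisfies $|\mathbf t_k|^2\le2k^{-2}$ and $\operatorname{div}\mathbf t_k=\psi_k$. Put $t:=N^{-1/2}$ and $s:=c_0kN^{-1/4}/2$. For $l\in\{i,j\}$, orthogonality and (3.1) give

$$
|(1-t)\theta_l\mathbf p^*\pm s\mathbf t_k|^2\le(1-t)^2\theta_l^2+\tfrac12c_0^2t\,1_B\le\theta_l^2.
$$

Thus $(1-t)w_l^*\pm s\psi_k\in\mathcal C(\theta_l)$. By the definitions of $V_{\theta_l}$ and $a_l^n$,

$$
s|(\psi_k,u_l^n)|\le a_l^n+t(w_l^*,u_l^n)\le a_l^n+tR\|u_l^n\|.
$$

Because $u^*=0$, we have $\|u_l^n\|^2\le2e_{n-1}$. So (2.10) and the Cauchy–Schwarz inequality yield

$$
s\sum_{n=1}^N|(\psi_k,u_l^n)|\le C\Lambda_N+Ct(N\Lambda_N)^{1/2}\le C\Lambda_N.
$$

Together with (3.1), this proves (3.4). □

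It remains to make $F_k(h)$ large. Since $\vartheta$ is merely Lipschitz, we do this by a choice of sign.

LEMMA 3.2. *There are positive constants $C_2$, $\beta$, $k_0$ with the following properties.*

(a) *For all profiles $h,\tilde h$ and all $k\ge1$,*

$$
|F_k(h)-F_k(\tilde h)|\le C_2k\max\{\|h-\tilde h\|_\infty,\|h'-\tilde h'\|_\infty\}.
$$

(b) *If $k\ge k_0$, $\tau>0$, and both $h_\pm=h\pm\tau k^{-2}\cos k\varphi$ are profiles, then*

$$
\max\{|F_k(h_+)|,|F_k(h_-)|\}\ge\beta\tau.
$$

*Proof.* We compute $F_k(h)=\int_\Omega\vartheta\,\mathbf p^*\cdot\nabla\psi_k\,dx$ in the coordinates $(\varrho,\varphi)$, in which $dx=r\,d\varrho\,d\varphi$. The result is

$$
F_k(h)=\int_0^{2\pi}\big(P(\varphi,h,h')\cos k\varphi+k\,Q(\varphi,h,h')\sin k\varphi\big)\,d\varphi,
$$

where

$$
P(\varphi,\xi,\xi')=\int\vartheta\Big(\frac{\eta'(\varrho)\sqrt{r^2+\xi'^2}}{r}-\frac{\eta(\varrho)}{\sqrt{r^2+\xi'^2}}\Big)d\varrho,\qquad Q(\varphi,\xi,\xi')=\int\frac{\vartheta\,\eta(\varrho)\,\xi'}{r\sqrt{r^2+\xi'^2}}\,d\varrho.
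$$

In these integrals $r=\varrho+\xi\in(2r_0,5r_0)$, and $\vartheta$ is evaluated at the point with polar coordinates $(r,\varphi)$. Both $P$ and $Q$ are Lipschitz in $(\xi,\xi')\in[-r_0,r_0]^2$, uniformly in $\varphi$. This proves (a).

By (3.1), there is $\beta>0$ with

$$
\partial_{\xi'}Q=\int\frac{\vartheta\,\eta(\varrho)\,r}{(r^2+\xi'^2)^{3/2}}\,d\varrho\ge\beta.
$$

We have $h_-'-h_+'=2\tau k^{-1}\sin k\varphi$ and $|h_--h_+|\le2\tau k^{-2}$. Therefore

$$
F_k(h_-)-F_k(h_+)\ge2\beta\tau\int_0^{2\pi}\sin^2k\varphi\,d\varphi-\frac{C\tau}{k}.
$$

For large $k$ the right side is at least $2\beta\tau$, which gives (b). □

**3.3. Slow convergence.** We now combine the two lemmas.

THEOREM 3.3. *Let $\Omega$, $\alpha$, and a partition of unity as in Section 2.1 be given, and consider either Algorithm 2.1 or Algorithm 2.2. There are constants $c,C>0$ for which the following holds.*

(a) *For every $N\ge1$ there is a smooth image $g$ with compact support and $|g|\le C$ such that*

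$$
\|u^N-u^*\|\ge c\,\Lambda_N^{-2}N^{-1/2}.
$$

(b) *There are a continuous image $g$ with compact support and indices $i\ne j$ such that, for all $N\ge1$,*

$$
\|u^N-u^*\|\ge\frac{c}{\Lambda_N^2(1+\log N)^8\,N^{1/2}},\qquad\sum_{n>N}\|u_i^n-u_j^n\|\ge\frac{c}{(1+\log N)^2}.\tag{3.5}
$$

*Proof.* (a) Let $k$ be the least integer with $k\ge k_0+2C_1\Lambda_NN^{1/4}/(\beta r_0)$. By Lemma 3.2(b), one of the profiles $h=\pm r_0k^{-2}\cos k\varphi$ satisfies $|F_k(h)|\ge\beta r_0$. The image (3.2) is then smooth, and Lemma 3.1 gives

$$
\beta r_0\le C_1k\|u^N\|^{1/2}+\beta r_0/2.
$$

Since $k\le C\Lambda_NN^{1/4}$ and $u^*=0$, the claim follows.

(b) We use a lacunary series. Fix an integer $q\ge\max\{2,k_0,4C_2/\beta\}$, and put $k_l:=q^l$ and $\tau_l:=r_0/(2l^2)$. Since $\sum_l\tau_l<r_0$, the function

$$
h:=\sum_{l\ge1}\epsilon_l\,\tau_lk_l^{-2}\cos k_l\varphi
$$

and its partial sums $h_l$ are profiles for any signs $\epsilon_l\in\{-1,1\}$. By Lemma 3.2(b), we can choose the signs successively so that $|F_{k_l}(h_l)|\ge\beta\tau_l$. The function $h-h_l$ and its derivative are bounded by $2\tau_l/(qk_l)$. Lemma 3.2(a) therefore gives

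$$
|F_{k_l}(h)|\ge\beta\tau_l/2\qquad\text{for all }l.
$$

Let $g$ be defined by (3.2) with this profile. Given $N$, let $l$ be the least index with $\beta\tau_lk_l\ge4C_1\Lambda_NN^{1/4}$. Since $\tau_lk_l$ grows geometrically, we have $l\le C(1+\log N)$. By minimality, $k_l\le Cl^2\Lambda_NN^{1/4}$. From (3.4) we obtain

$$
|(\omega^*-\omega^N,\psi_{k_l})|\ge\beta\tau_l/4.\tag{3.6}
$$

Now (3.3) gives $\|u^N\|\ge c\,\tau_l^2k_l^{-2}\ge c\,l^{-8}\Lambda_N^{-2}N^{-1/2}$, which is the first bound in (3.5).

For this fixed $l$, (3.3) and (2.11) show that $(\omega^n,\psi_{k_l})\to(\omega^*,\psi_{k_l})$ as $n\to\infty$. Since $\|\psi_{k_l}\|\le C$, (3.1) and (3.6) give

$$
\beta\tau_l/4\le C\sum_{n>N}\|u_i^n-u_j^n\|.
$$

This is the second bound. □

When $\Lambda_n=1$, part (a) and (2.11) show that the largest error after $n$ iterations, over all images with $|g|\le C$, lies between two positive multiples of $n^{-1/2}$. In all cases we have the following.

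COROLLARY 3.4. *For the image of Theorem 3.3(b),*

$$
\lim_{n\to\infty}\frac{\log\|u^n-u^*\|}{\log n}=-\frac12.
$$

*Moreover, the decay condition of [15, Proposition 2.15] fails for every $\gamma>1$. This condition reads $\|u_{l-1}^{n+1}-u_l^n\|\le n^{-\gamma}$ for Algorithm 2.1 and $\|\sum_{l'\ne l}(u_l^n-u_{l'}^n)\|\le n^{-\gamma}$ for Algorithm 2.2, for all $l$ and $n$.*

*Proof.* The limit follows from (2.11) and (3.5). For Algorithm 2.1 we have $u_{l-1}^{n+1}-u_l^n=f_l^{n+1}-f_l^n$, and $w_l^n$ is the projection of $f_l^n$ onto $\mathcal C(\theta_l)$. The condition thus implies $\|\delta_l^{n+1}\|\le n^{-\gamma}$ for all $l$. For Algorithm 2.2 the sum in the condition equals $M(u_l^n-u^n)$. In both cases we would get $\|u_i^n-u_j^n\|=O(n^{-\gamma})$, which contradicts the second bound in (3.5). □

The decay reported in the experiments of [15] therefore does not hold for all images in the infinite dimensional setting.

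**4. Conclusion.** For zero initial values and exact subdomain solvers, the methods of Langer and Gaspoz converge with order $1/2$ in $L^2(\Omega)$, up to logarithmic factors, for every square integrable image and every nonconstant Lipschitz partition of unity. No boundedness hypothesis is needed, and no such partition gives a higher order for all continuous images. For the parallel method, and for the alternating method with $m=2$, the worst-case bounds agree up to constants.

For the alternating method with $m\ge3$, a logarithmic gap remains between the two bounds. In that case we have shown that the data $f_i^n$ grow at most like a power of $\log n$, but not that they are bounded. Whether these logarithms can be removed is open.
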